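# On the convergence of outer approximation algorithms without compactness: exact conditions and sharp error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fukushima's outer approximation method maximizes a linear function over a convex set $S$ by projecting onto convex supersets of $S$. Its convergence theorem assumes that $S\subset\mathbb R^n$ is compact, that the step sizes vanish and have a divergent sum, and that all cuts have a fixed relative depth. We prove that, when the step sizes have a divergent sum, asymptotic feasibility alone forces the objective values to converge to the optimal value. This holds for every nonempty closed convex $S\subset\mathbb R^n$, even if no optimal solution exists. For prescribed step sizes and cut depths, we give a condition that guarantees convergence and, for $n\ge3$, is necessary for such a guarantee. For $n\ge4$, we determine the worst-case error of each iterate up to absolute constants, for all step sizes and cut depths. In infinite-dimensional Hilbert space, weak limit points remain optimal under the same condition, but the objective values need not converge.

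**Keywords:** Outer approximation algorithm, cutting plane, convex program, last iterate, worst-case error.

## 1. Introduction

Outer approximation methods replace the feasible set $S$ of a convex program by simpler sets that contain it. In the classical cutting plane method [9], the cuts describing these sets accumulate. Fukushima [4] showed how to avoid this. To maximize $cx$ over $S$, his method takes $x^{k+1}$ to be the point nearest to $x^k+t_kc$ in a closed convex set $T_k\supset S$. His main theorem [4, Theorem 2.2] says that every limit point is optimal if $S\subset\mathbb R^n$ is compact and the following two conditions hold:

- **(C1)** $t_k\to0$ and $\sum_k t_k=\infty$.
- **(C2)** $\operatorname{dist}[x^k,S]\le\kappa\operatorname{dist}[x^k,T_k]$ for all $k$ and some $\kappa\ge1$.

The theorem gives no error estimate, and its proof depends on compactness. Later work has dispensed with compactness by adding other assumptions. The extensions to variational inequalities in [5,6] require strong monotonicity, which excludes a linear objective. The convergence theorems for related methods in [1,10] require $\sum t_k^2<\infty$ and the existence of a solution.

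Error bounds for the last iterate are better understood for the projected subgradient method. Dimension-free bounds are given in [7,11,12]. Beretta, Cesari, Colomboni and Paudice [2] recently proved that the best constant step size gives an error of order $\sqrt{\min\{n,\log N\}/N}$ after $N$ steps in $\mathbb R^n$. They also report a version for steps of order $k^{-1/2}$ on bounded sets, and a stochastic constant-step extension appears in [3]. These results concern feasible iterates. In an outer approximation method the iterates are infeasible, and $\|x^{k+1}-x^k\|$ need not be of order $t_k$.

This paper strengthens Fukushima's theorem in four ways.

1. In $\mathbb R^n$, the conditions $\sum t_k=\infty$ and $\operatorname{dist}[x^k,S]\to0$ imply $cx^k\to\sup_{x\in S}cx$. Neither compactness nor the existence of a solution is needed (Theorem 2.6).
2. C1 and C2 can be replaced by a weaker joint condition on the step sizes and the depths of the cuts. For $n\ge3$, this is exactly the condition under which the conclusion holds for all problems (Theorems 2.6 and 3.2).
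3. For $n\ge4$, one formula gives the worst-case error up to absolute constants, for all step sizes, cut depths and numbers of iterations. Its upper bound holds in every dimension (Theorems 2.5 and 3.3).
4. In infinite dimension, weak limit points are still optimal under the joint condition. However, under C1 and C2 with nonincreasing steps, the objective values converge for all problems if and only if $t_k\ln k\to0$ (Theorems 2.6 and 3.5).

Several ideas are borrowed. The feasibility recursion comes from [4], and the comparison of averages over final segments of the run from [11]. The idea of counting pairwise obtuse vectors issuing from the last iterate is due to [2]. Lower bounds that bring in new directions in stages occur in [2,7,12]. What we add is a selection of the obtuse vectors from penalized averages, which handles infeasible iterates and arbitrary steps, and a family of examples that matches the resulting bound.

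Section 2 proves the error bound and the convergence theorem. Section 3 shows that they are sharp. Section 4 applies them to cuts generated from a convex inequality.

## 2. Basic algorithm and its convergence

Let $H$ be a real Hilbert space of dimension $n$, where $1\le n\le\infty$. We consider

$$\text{maximize } cx\quad\text{subject to } x\in S,\tag{P}$$

where $cx=\langle c,x\rangle$ and $S\subset H$ is nonempty, closed and convex. The supremum $f^*$ of (P) may be unattained or infinite. Rescaling $c$ and the step sizes, we assume throughout that $\|c\|\le1$. The projection onto a closed convex set $T$ is denoted by $P_T$.

**Basic algorithm.**

*Step 0.* Fix positive numbers $t_1,t_2,\dots$ and a point $x^1\in H$. Put $k=1$.

*Step 1.* Choose a closed convex set $T_k\supset S$.

*Step 2.* Put $x^{k+1}=P_{T_k}(x^k+t_kc)$, replace $k$ by $k+1$, and go to Step 1.

We omit the stopping test of [4], so every run is infinite. Write $d_k=\operatorname{dist}[x^k,S]$. Given numbers $\theta_k\in[0,1]$ and $r\ge d_1$, define

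$$\rho_k=\sqrt{1-\theta_k^2},\qquad \delta_1=r,\qquad \delta_{k+1}=\rho_k\delta_k+t_k.\tag{2.1}$$

The following conditions take the place of C1 and C2.

**Condition C3.** $\operatorname{dist}[x^k,T_k]\ge\theta_kd_k$ for all $k$.

**Condition C4.** $\sum_kt_k=\infty$ and $\delta_k\to0$.

Condition C4 does not depend on $r$. Indeed, $\delta_{k+1}\ge t_1\rho_2\cdots\rho_k$, and changing $r$ changes $\delta_{k+1}$ by a fixed multiple of $\rho_1\cdots\rho_k$.

Condition C4 holds if $\sum t_k=\infty$, $\theta_k>0$ and $t_k/\theta_k^2\to0$. To see this, fix $\epsilon>0$. Eventually $t_k\le\epsilon(1-\rho_k)$, so $\delta_{k+1}-\epsilon\le\rho_k(\delta_k-\epsilon)$, while $\sum(1-\rho_k)=\infty$. In particular, C1 and C2 imply C3 and C4 with $\theta_k=1/\kappa$. The new conditions also allow depths that tend to zero, and iterations with $\theta_k=0$.

**Lemma 2.1.** *For all $z\in S$ and all $k$,*

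$$\|x^{k+1}-z\|\le\|x^k-z\|+t_k,\tag{2.2}$$

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2t_kc(x^{k+1}-z).\tag{2.3}$$

*Under Condition C3, $d_k\le\delta_k$ for all $k$.*

**Proof.** Since $P_{T_k}$ is nonexpansive and fixes $z$, we have (2.2). The projection inequality $\langle x^k+t_kc-x^{k+1},z-x^{k+1}\rangle\le0$ gives (2.3), even with $\|x^{k+1}-x^k\|^2$ subtracted on the right.

Let $\tilde x=P_{T_k}x^k$. Under C3,

$$\|\tilde x-P_Sx^k\|^2\le d_k^2-\|\tilde x-x^k\|^2\le\rho_k^2d_k^2.$$

As $\|x^{k+1}-\tilde x\|\le t_k$, we get $d_{k+1}\le\rho_kd_k+t_k$, and the last assertion follows by induction. □

We next define the quantity that governs the error. Fix $N\ge1$ and put

$$\sigma_k=t_k+\dots+t_N,\qquad \sigma_{N+1}=0,\qquad w_k=t_k\min\{\delta_{k+1},\sigma_k\}.$$

The *weight* of an interval of integers $I\subset[1,N]$ with first element $j$ is

$$\omega(I)=\frac1{\sigma_j}\sum_{k\in I}w_k.$$

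For $1\le p\le\infty$, let $\Gamma_p=\Gamma_p(N)$ be the largest total weight of at most $p$ disjoint intervals. It follows directly that

$$\Gamma_{p+p'}\le\Gamma_p+\Gamma_{p'},\qquad \Gamma_p\le p\max_{k\le N}\delta_{k+1},\qquad \Gamma_p\le\Gamma_\infty=\sum_{k=1}^N\frac{w_k}{\sigma_k}.\tag{2.4}$$

Moreover, if $\sigma_j\le L$ and $\delta_{k+1}\le\epsilon$ for $j\le k\le N$, then

$$\sum_{k=j}^N\frac{w_k}{\sigma_k}\le\int_0^L\min\{1,\epsilon/s\}\,ds\le\epsilon\bigl(1+\ln^+(L/\epsilon)\bigr).\tag{2.5}$$

Here the $k$th term is bounded by the integral over $[\sigma_{k+1},\sigma_k]$.

In the rest of this section we use only two properties of $\{\delta_k\}$:

$$d_k\le\delta_k,\qquad \delta_{k+1}\le\delta_k+t_k.\tag{2.6}$$

They hold for (2.1) under C3. By (2.2), they also hold for the choice $\delta_k=d_k$, with no condition on the cuts.

Write $\bar x=x^{N+1}$, and let $m$ be the first index in $[1,N+1]$ with $\delta_m\ge\sigma_m$. The iterations from $m$ onward are easy to control.

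**Lemma 2.2.** *We have $d_{N+1}\le2\delta_m$, and $\|x^l-\bar x\|\le4\delta_m$ for $m\le l\le N+1$. Furthermore,*

$$\delta_m\le12\Gamma_1+\frac{8\delta_1^2}{\delta_1+\sigma_1}.$$

**Proof.** By (2.2), each such $x^l$ lies within $d_m+\sigma_m\le2\delta_m$ of $P_Sx^m$. This proves the first two assertions.

Put $\delta=\delta_m$ and assume $\delta>0$. By (2.6), $\delta_k\ge\delta-(\sigma_k-\sigma_m)$ for $k\le m$. If $\sigma_1-\sigma_m<\delta/2$, then $\delta_1>\delta/2$ and $\sigma_1<3\delta_1$. Hence $\delta_1^2/(\delta_1+\sigma_1)>\delta/8$.

Otherwise, let $j<m$ be the largest index with $L:=\sigma_j-\sigma_m\ge\delta/2$. Then $\delta_{k+1}>\delta/2$ for $j\le k<m$, and so

$$\sum_{k=j}^{m-1}w_k\ge\int_0^L\min\{\delta/2,s\}\,ds\ge\frac{\delta L}4.$$

Since $\sigma_j\le L+\delta\le3L$, the interval $[j,m-1]$ has weight at least $\delta/12$. □

For the next two lemmas, suppose that $m\ge2$ and put $M=m-1$. Define

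$$F(x)=cx-4\operatorname{dist}[x,S],\qquad y_j=x^j-\bar x,\qquad W_j=4\sum_{k=j}^Nw_k,$$

with $W_{N+1}=0$. For $1\le j\le M$, define the penalized averages

$$B_j=\frac1{\sigma_j}\Bigl(\sum_{k=j}^{M-1}t_kF(x^{k+1})+\sum_{k=M}^Nt_k\,cx^{k+1}\Bigr).$$

Call an index $j\in[2,M]$ *rising* if $B_{j-1}>B_j$.

**Lemma 2.3.** (a) *For every $z\in S$,*

$$B_1\ge cz-\frac{\|x^1-z\|^2}{2\sigma_1}-4\Gamma_1,\qquad B_M\le c\bar x+4\delta_m.$$

(b) *For $j\le M$ and every $x\in H$,*

$$2\langle y_j,x-\bar x\rangle\le\|y_j\|^2+2\sigma_j\bigl(B_j-F(x)\bigr)+2W_j.$$

(c) *For $2\le j\le M$,*

$$B_{j-1}-B_j\le W_j\Bigl(\frac1{\sigma_j}-\frac1{\sigma_{j-1}}\Bigr).$$

*If $j$ is rising, then $F(x^j)>B_{j-1}$ and $\|y_j\|^2\le2W_j$.*

**Proof.** Let $A_j=\sigma_j^{-1}\sum_{k=j}^Nt_k\,cx^{k+1}$. For $k\le M-1$ we have $d_{k+1}\le\delta_{k+1}<\sigma_k$, so $t_kd_{k+1}\le w_k$. Consequently,

$$A_j\le B_j+W_j/\sigma_j.\tag{2.7}$$

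Summing (2.3) from $j$ to $N$ gives

$$\|\bar x-z\|^2\le\|x^j-z\|^2+2\sigma_j(A_j-cz),\qquad z\in S.\tag{2.8}$$

The first inequality in (a) follows from (2.7) and (2.8) with $j=1$, since $W_1/\sigma_1\le4\Gamma_1$. The second follows from Lemma 2.2, because $B_M$ is an average of $cx^m,\dots,cx^{N+1}$.

For (b), rewrite (2.8) as

$$2\langle y_j,z-\bar x\rangle\le\|y_j\|^2+2\sigma_j(A_j-cz).$$

Applying (2.2) with the point $P_Sx^j$ shows that $\|y_j\|\le2d_j+\sigma_j\le3\sigma_j$. Now take $z=P_Sx$. Replacing $z$ by $x$ increases the left side by at most $6\sigma_j\operatorname{dist}[x,S]$, and $-cz\le-cx+\operatorname{dist}[x,S]$. Together with (2.7), this proves (b).

Taking $x=x^j$ in (b) gives

$$\|y_j\|^2\le2\sigma_j\bigl(B_j-F(x^j)\bigr)+2W_j.\tag{2.9}$$

In particular, $F(x^j)-B_j\le W_j/\sigma_j$. By definition,

$$B_{j-1}-B_j=\Bigl(1-\frac{\sigma_j}{\sigma_{j-1}}\Bigr)\bigl(F(x^j)-B_j\bigr).$$

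This yields the inequality in (c). It also shows that $F(x^j)>B_{j-1}>B_j$ when $j$ is rising, and then (2.9) gives $\|y_j\|^2\le2W_j$. □

The dimension enters only through the following lemma.

**Lemma 2.4.** $B_1-B_M\le16\,\Gamma_{n+1}$.

**Proof.** We may assume $B_1>B_M$. Set $\lambda_1=B_M$. As long as $\lambda_s<B_1$, let $j_s$ be the largest $j\in[2,M]$ with $B_{j-1}>\lambda_s$, and put

$$\lambda_{s+1}=\lambda_s+2W_{j_s}/\sigma_{j_s}.$$

The indices $j_s$ are nonincreasing. By their definition each is rising, and Lemma 2.3(c) gives

$$B_{j_s}\le\lambda_s<B_{j_s-1}<F(x^{j_s}).\tag{2.10}$$

Suppose that $j_s$ and $j_u$ are defined and $s<u$. Apply Lemma 2.3(b) with $j=j_s$ and $x=x^{j_u}$. Using $\|y_{j_s}\|^2\le2W_{j_s}$ and (2.10), we obtain

$$\langle y_{j_s},y_{j_u}\rangle\le2W_{j_s}+\sigma_{j_s}\bigl(B_{j_s}-F(x^{j_u})\bigr)<\sigma_{j_s}(\lambda_{s+1}-\lambda_u)\le0.$$

Thus the indices are distinct, and the construction stops after some number $p$ of steps with $\lambda_{p+1}\ge B_1$.

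We have $p\le n+1$, because $\mathbb R^n$ contains no $n+2$ vectors with pairwise negative inner products. For completeness, suppose that it did. Split a nontrivial linear relation among the first $n+1$ vectors into its positive and negative parts. Their common value $v$ satisfies $\|v\|^2\le0$, so $v=0$. But $v$ has negative inner product with the last vector, a contradiction.

For $s<p$, (2.10) and Lemma 2.3(c) give

$$\frac{2W_{j_s}}{\sigma_{j_s}}=\lambda_{s+1}-\lambda_s<B_{j_{s+1}-1}-B_{j_s}\le\sum_{l=j_{s+1}}^{j_s}W_l\Bigl(\frac1{\sigma_l}-\frac1{\sigma_{l-1}}\Bigr)\le\frac{W_{j_{s+1}}}{\sigma_{j_s}}.$$

Hence $W_{j_{s+1}}>2W_{j_s}$. With $j_0=N+1$, it follows that $W_{j_s}\le2(W_{j_s}-W_{j_{s-1}})$ for $1\le s\le p$. Therefore

$$B_1-B_M\le\sum_{s=1}^p\frac{2W_{j_s}}{\sigma_{j_s}}\le16\sum_{s=1}^p\omega\bigl([j_s,j_{s-1}-1]\bigr)\le16\,\Gamma_{n+1}.\qquad\square$$

We can now prove the two main results of this section.

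**Theorem 2.5.** *Let $\{\delta_k\}$ satisfy (2.6). Let $z\in S$, and let $R>0$ satisfy $R\ge\max\{\delta_1,\|x^1-z\|\}$. Then, for every $N\ge1$,*

$$\max\{cz-cx^{N+1},\,d_{N+1}\}\le84\Bigl(\frac{R^2}{R+t_1+\dots+t_N}+\Gamma_n(N)\Bigr).$$

**Proof.** Put $Q=R^2/(R+\sigma_1)$. Lemma 2.2 gives $\delta_m\le8Q+12\Gamma_1$, which proves the bound on $d_{N+1}$.

If $\sigma_1\le R$, then (2.2) gives $cz-c\bar x\le R+\sigma_1\le4Q$. If $\sigma_1>R$, then $m\ge2$ and $R^2/(2\sigma_1)\le Q$. Lemmas 2.3(a) and 2.4, together with (2.4), then yield

$$cz-c\bar x\le Q+4\Gamma_1+16\Gamma_{n+1}+4\delta_m\le33Q+84\Gamma_n.\qquad\square$$

**Theorem 2.6.** *Let $\sum t_k=\infty$, and let the closed convex sets $T_k\supset S$ be arbitrary.*

(a) *If $n<\infty$ and $\bar d=\limsup_k d_k<\infty$, then*

$$\liminf_{k\to\infty}cx^k\ge f^*-84\,n\,\bar d.$$

*In particular, $d_k\to0$ implies $cx^k\to f^*$.*

(b) *In any dimension, if $d_k\to0$, then the limit of every weakly convergent subsequence of $\{x^k\}$ is an optimal solution of (P).*

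*The hypothesis $d_k\to0$ holds under Conditions C3 and C4.*

**Proof.** The last assertion follows from Lemma 2.1. For (a) and (b) we take $\delta_k=d_k$.

(a) Fix $z\in S$ and $\epsilon>0$. After discarding finitely many iterates, we have $d_k\le\bar d+\epsilon$ for all $k$, so $\Gamma_n(N)\le n(\bar d+\epsilon)$. Let $N\to\infty$ in Theorem 2.5, then let $\epsilon\to0$ and take the supremum over $z$. The second statement follows because $cx^k\le f^*+d_k$.

(b) Let $x^{N+1}$ converge weakly to $x^*$ along a subsequence. Then $x^*\in S$, since $d_k\to0$ and $S$ is weakly closed. Fix $z\in S$, and let $D$ bound $\|z-x^{N+1}\|$ along the subsequence.

Given $\epsilon\in(0,1)$, discard finitely many iterates so that $d_k\le\epsilon$ for all $k$. Take $N$ in the subsequence with $\sigma_1\ge1$. Then $m\ge2$, $\Gamma_1\le\epsilon$ and $W_j\le4\epsilon\sigma_j$ for all $j$.

Let $J$ be the largest rising index with $\sigma_J\ge1$, or let $J=1$ if there is none. Every rising $l>J$ has $\sigma_l<1$. By Lemma 2.3(c), an interchange of sums, and (2.5),

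$$B_J-B_M\le\sum_{\substack{2\le l\le M\\ \sigma_l<1}}W_l\Bigl(\frac1{\sigma_l}-\frac1{\sigma_{l-1}}\Bigr)\le4\sum_{\substack{k\le N\\ \sigma_k<1}}\frac{w_k}{\sigma_k}\le4\epsilon\Bigl(1+\ln\frac1\epsilon\Bigr).$$

If $J$ is rising, then $\|y_J\|^2\le2W_J\le8\epsilon\sigma_J$, and Lemma 2.3(b) with $x=z$ gives

$$cz-B_J\le\frac{2W_J+D\|y_J\|}{\sigma_J}\le8\epsilon+D\sqrt{8\epsilon}.$$

If $J=1$, Lemma 2.3(a) gives $cz-B_J\le4\epsilon+\|x^1-z\|^2/(2\sigma_1)$. In both cases $B_M\le c\bar x+4\epsilon$. Letting $N\to\infty$ along the subsequence, we obtain

$$cz-cx^*\le12\epsilon+D\sqrt{8\epsilon}+4\epsilon\Bigl(1+\ln\frac1\epsilon\Bigr).$$

Since $D$ does not depend on $\epsilon$, it follows that $cz\le cx^*$. □

## 3. Sharpness of the conditions and the error bound

In this section the sequences $\{t_k\}$ and $\{\theta_k\}$ are prescribed, and $\delta_k$ is given by (2.1). The main examples come from one construction. Three coordinates keep the iterates infeasible. Each further coordinate uses this infeasibility, during one interval of iterations, to move the iterates away from the solution.

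**Lemma 3.1.** *Let $\eta_k\ge0$ satisfy $\eta_{k+1}\le\rho_k\eta_k+t_k$. Let $\{I_i\}_{i\in\Lambda}$ be a possibly empty family of disjoint finite intervals of positive integers. Choose integers $N_i\ge\max I_i$, and numbers $0<v_k\le t_k\eta_{k+1}$ for $k\in\bigcup_iI_i$. Put*

$$V_i=\sum_{k\in I_i}v_k,\qquad \tau_i=\sum_{k=\min I_i}^{N_i}t_k,$$

*and assume that $\sum_iV_i/\tau_i^2\le32$ and $n\ge3+|\Lambda|$.*

*Then there are a problem (P) with $\|c\|\le1$ and unique optimal solution $0$, and a run satisfying C3, such that $\|x^1\|=\eta_1/4$, $d_k=\eta_k/4$ for all $k$, and*

$$f^*-cx^{N+1}+\tfrac12d_{N+1}\ge\frac1{64}\sum_{i:\,N_i=N}\frac{V_i}{\tau_i}\quad\text{for all }N.\tag{3.1}$$

*Each $T_k$ is an intersection of at most two halfspaces. If $\Lambda$ is empty, then $S=\{0\}$ and the iterates lie in a three-dimensional subspace.*

**Proof.** We work in a subspace isometric to $\mathbb R^3\times\ell^2(\Lambda)$, with points written $(\xi,u)$. Fix a unit vector $b\in\mathbb R^3$, and choose unit vectors $q_k\in\mathbb R^3$ with

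$$\langle b,q_k\rangle=1/\sqrt2,\qquad \langle q_k,q_{k+1}\rangle=\rho_k.$$

This is possible because, on the circle defined by the first equation, the inner product with a fixed point takes every value in $[0,1]$. Set

$$a_i=\frac{\sqrt{V_i}}{8\tau_i},\qquad c=(b/\sqrt2,-a),\qquad S=\{(0,u)\mid u\ge0\}.$$

Then $\|c\|\le1$, $f^*=0$, and $0$ is the only optimal solution.

Let $s_i^k=\frac14\bigl(\sum_{l\in I_i,\,l<k}v_l\bigr)^{1/2}$. Define $x^k=(\eta_kq_k/4,u^k)$, where $u^1=0$ and

$$u_i^{k+1}=\max\{0,\;u_i^k-t_ka_i+s_i^{k+1}-s_i^k\}.$$

By induction, $0\le u_i^k\le s_i^k$. Thus $u^k$ has finite support and $d_k=\eta_k/4$.

Put $h^k=u^{k+1}-u^k+t_ka$. Then $h_i^k\ge s_i^{k+1}-s_i^k\ge0$, and the first inequality is an equality when $u_i^{k+1}>0$. Hence

$$h_i^ku_i^{k+1}\le(s_i^{k+1})^2-(s_i^k)^2.$$

The right side equals $v_k/16$ for $k\in I_i$ and is zero otherwise. Since the intervals are disjoint, $\langle h^k,u^{k+1}\rangle\le t_k\eta_{k+1}/16$.

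The vector $\nu_k=x^k+t_kc-x^{k+1}$ has second component $-h^k$. Therefore $\langle\nu_k,z\rangle\le0$ for $z\in S$, while

$$\langle\nu_k,x^{k+1}\rangle=\frac{\eta_{k+1}}4\Bigl(\frac{\rho_k\eta_k}4+\frac{t_k}2-\frac{\eta_{k+1}}4\Bigr)-\langle h^k,u^{k+1}\rangle\ge0.$$

Let $\pi_k=(q_k-\rho_kq_{k+1},0)$ and

$$T_k=\{x\mid\langle\nu_k,x-x^{k+1}\rangle\le0,\ \langle\pi_k,x\rangle\le0\}.$$

This set contains $S$. It also contains $x^{k+1}$, since $\langle\pi_k,x^{k+1}\rangle=0$. Its first inequality then shows that $x^{k+1}=P_{T_k}(x^k+t_kc)$. Moreover, $\|\pi_k\|=\theta_k$ and $\langle\pi_k,x^k\rangle=\theta_k^2d_k$, which proves C3.

Finally, summing the recursion for $u_i^k$ from $\min I_i$ to $N_i$ gives

$$u_i^{N_i+1}\ge\sqrt{V_i}/4-a_i\tau_i=\sqrt{V_i}/8.$$

Since $cx^k=d_k/2-\langle a,u^k\rangle$, we obtain (3.1). □

Our first application shows that C4 is needed even for the original conclusion of [4].

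**Theorem 3.2.** *Let $n\ge3$. If Condition C4 fails, then there are a problem (P) with compact $S$ and a run satisfying C3 that starts in $S$ and has a nonoptimal limit point.*

**Proof.** Suppose first that $\sum t_k<\infty$. Let $c$ be a unit vector, and let $S$ be the segment $[0,Lc]$ with $L>\sum t_k$. The run with $x^1=0$ and $T_k=S$ converges to a nonoptimal point.

Suppose next that $\delta_k\not\to0$. Put $\eta_1=0$ and $\eta_{k+1}=\min\{1,\rho_k\eta_k+t_k\}$. If $\eta_k\to0$, then $\eta_{k+1}=\rho_k\eta_k+t_k$ for all $k$ from some $k_0\ge2$ on. As $\eta_{k_0}>0$, this forces $\rho_{k_0}\cdots\rho_k\to0$. Then $\delta_k-\eta_k\to0$, a contradiction.

Hence $\eta_k\not\to0$. Lemma 3.1 with $\Lambda$ empty gives a bounded run in $\mathbb R^3$ with a limit point outside $S=\{0\}$. □

We turn to the error

$$\operatorname{err}(x)=\max\{|f^*-cx|,\ \operatorname{dist}[x,S]\}.$$

Given $R>0$ and $0\le r\le R$, let $E_n(N)$ be the supremum of $\operatorname{err}(x^{N+1})$ over all problems in dimension $n$ with $\|c\|\le1$ and all runs satisfying C3, subject to $d_1\le r$ and to the existence of an optimal solution within distance $R$ of $x^1$.

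**Theorem 3.3.** *Let $4\le n\le\infty$. For all $t_k>0$, $\theta_k\in[0,1]$ and $N\ge1$,*

$$\frac1{772}\Bigl(\frac{R^2}{R+\sigma_1}+\Gamma_n(N)\Bigr)\le E_n(N)\le84\Bigl(\frac{R^2}{R+\sigma_1}+\Gamma_n(N)\Bigr).$$

**Proof.** The upper bound follows from Theorem 2.5 and the inequality $cx^k-f^*\le d_k$.

For the lower bound, put $Q=R^2/(R+\sigma_1)$. Take a unit vector $b$, and let $S=T_k=[0,Rb]$, $x^1=0$ and $c=\alpha b$, where $\alpha=R/(2R+2\sigma_1)$. Then

$$f^*-cx^{N+1}=\alpha(R-\alpha\sigma_1)\ge Q/4.$$

Next choose at most $n-3$ disjoint intervals with total weight $\Omega=\Gamma_{n-3}$. By (2.4), $\Omega\ge\Gamma_n/4$. Discard those intervals whose first element $j$ has $\sigma_j<\Omega/2$. Since $\omega(I)\le\sum_{k\in I}t_k$, the discarded weight is less than $\Omega/2$.

Apply Lemma 3.1 to the remaining intervals, with $\eta_k=\delta_k$, $v_k=w_k$ and $N_i=N$. This is allowed because

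$$\sum_i\frac{V_i}{\tau_i^2}=\sum_i\frac{\omega(I_i)}{\tau_i}\le2.$$

The starting point satisfies $d_1=\|x^1\|=r/4$. By (3.1), $\frac32\operatorname{err}(x^{N+1})\ge\Omega/128$, so $E_n(N)\ge\Gamma_n/768$. Combining this with $E_n(N)\ge Q/4$ proves the theorem. □

For constant steps the formula is easy to evaluate. The result is the counterpart for outer approximations of the subgradient bound in [2], and it displays the cost of shallow cuts. The symbol $\asymp$ means equality up to absolute constant factors.

**Corollary 3.4.** *Let $n\ge4$, $r=0$, $\theta_k=1/\kappa$, $t_k=t$ and $N\ge2\kappa^2$. With $\mu=\min\{n,\log_2(N/\kappa^2)\}$,*

$$E_n(N)\asymp\frac{R^2}{R+Nt}+\kappa^2t\mu,\qquad \inf_{t>0}E_n(N)\asymp\kappa R\sqrt{\mu/N}.$$

**Proof.** With $\rho=\sqrt{1-\kappa^{-2}}$, we have $\delta_{k+1}=\kappa^2t(1+\rho)(1-\rho^k)$. This is at most $2\kappa^2t$, and it is at least $\kappa^2t/4$ for $k\ge\kappa^2$. Thus (2.4) and (2.5) give $\Gamma_n\le2\kappa^2t\mu$.

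For each integer $s$ with $\kappa^2/2<2^s\le N/2$, consider the interval $\{k\mid2^{s-1}<N+1-k\le2^s\}$. On it, $w_k\ge\kappa^2t^2/4$, so its weight is at least $\kappa^2t/8$. These intervals are disjoint, and there are at least $\frac12\log_2(N/\kappa^2)$ of them. Hence $\Gamma_n\ge\kappa^2t\mu/16$.

The first assertion now follows from Theorem 3.3. The second follows by minimizing over $t$, since $\kappa^2\mu\le N$. □

The last theorem of this section shows that Theorem 2.6(a) depends on finite dimension.

**Theorem 3.5.** *Let $n=\infty$, fix $r\ge0$, and assume C4. The following statements are equivalent.*

(i) *$cx^k\to f^*$ for every problem (P) and every run satisfying C3 and $d_1\le r$.*

(ii) *$\Gamma_\infty(N)\to0$ as $N\to\infty$.*

*If $\theta_k=1/\kappa$ and $\{t_k\}$ is nonincreasing, they are also equivalent to $t_k\ln k\to0$.*

**Proof.** Theorem 2.5 shows that (ii) implies (i).

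Conversely, suppose that $\Gamma_\infty(N)>2\alpha>0$ for infinitely many $N$. Choose $N_0$ so that $\delta_{k+1}\le\alpha$ for $k>N_0$, and suppose that $N_{s-1}$ has been chosen. Consider the sum $\Gamma_\infty(N)=\sum w_k/\sigma_k$ as $N\to\infty$. The terms with $k\le N_{s-1}$ tend to zero. The total of the terms with $\sigma_k\le2^s\alpha$ also tends to zero, by (2.5) and C4. Every remaining term is at most $\alpha$.

We can therefore choose $N_s>N_{s-1}$ and a set of indices $K_s\subset(N_{s-1},N_s]$ such that, with $w_k$ and $\sigma_k$ computed for $N=N_s$,

$$\sigma_k>2^s\alpha\quad(k\in K_s),\qquad \alpha\le\sum_{k\in K_s}\frac{w_k}{\sigma_k}\le2\alpha.$$

Apply Lemma 3.1 with $\eta_k=\delta_k$ to all the singletons $\{k\}$ with $k\in K_s$, $s\ge1$. For such a singleton, use the horizon $N_s$ and $v_k=w_k$. The hypothesis holds because $\sum_iV_i/\tau_i^2\le\sum_{s\ge1}2^{1-s}=2$. Since $d_k\to0$, (3.1) gives $\limsup_k(f^*-cx^k)\ge\alpha/64$. Thus (i) fails.

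Now let $\theta_k=1/\kappa$, and let $\{t_k\}$ be nonincreasing. Since $w_k\ge t_k^2$ and $\sigma_k\le(N+1-k)t_k$, we have $\Gamma_\infty(N)\ge t_N\ln N$. So (ii) implies $t_k\ln k\to0$.

Suppose conversely that $t_k\ln k\to0$. Then

$$\delta_{k+1}=r\rho^k+\sum_{l\le k}\rho^{k-l}t_l=o(1/\ln k),\qquad \rho=\sqrt{1-\kappa^{-2}}.$$

Let $j\le N+1$ be the first index with $\sigma_j\le j^2$. Then $j\to\infty$ as $N\to\infty$. For $k<j$ we have $w_k/\sigma_k\le(\sup_l\delta_l)^2/k^2$, and each fixed term tends to zero. Their sum tends to zero by dominated convergence. The sum over $k\ge j$ tends to zero by (2.5), with $L=j^2$ and $\epsilon=\sup_{k\ge j}\delta_{k+1}=o(1/\ln j)$. This proves (ii). □

For example, take $t_k=1/\ln(k+1)$ and assume C2. The objective values converge to $f^*$ in every finite dimension. In $\ell^2$ they can fail to do so, even when the optimal solution is unique.

## 4. Procedures for convex inequality constraints

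Let $n<\infty$ and $S=\{x\in X\mid g(x)\le0\}\ne\emptyset$, where $X$ is closed and convex and $g:\mathbb R^n\to\mathbb R$ is convex. Algorithm 3.2 of [4] starts from $x^1\in X$. It forms $T_k$ by intersecting $X$, any selection of earlier cuts, and the new cut

$$g(x^k)+\langle\gamma^k,x-x^k\rangle\le\epsilon_k.$$

Here $\gamma^k$ is an $\epsilon_k$-subgradient of $g$ at $x^k$. Whenever $g(x^k)>0$, one requires $0\le\epsilon_k\le\beta g(x^k)$, where $\beta\in[0,1)$ is fixed.

Assume that there are constants $K,L>0$ such that

$$\operatorname{dist}[x,S]\le Kg(x)\quad(x\in X\setminus S),\qquad \|\gamma^k\|\le L\quad\text{if }g(x^k)>0.\tag{4.1}$$

For $x^k\notin S$, the new cut gives $\operatorname{dist}[x^k,T_k]\ge(1-\beta)g(x^k)/L$. Hence C2 holds with $\kappa=\max\{1,KL/(1-\beta)\}$.

Assumption (4.1) holds when $X$ is compact and Slater's condition is satisfied [4, Lemmas 3.1 and 3.3]. It also holds in two cases that the compactness assumption excludes. The first is a feasible linear program, with $X$ polyhedral and $g$ a maximum of finitely many affine functions; here the first inequality in (4.1) is Hoffman's bound [8]. The second is the minimization of a globally Lipschitz convex function $\varphi$ over a nonempty closed convex set $Y$, written with $g(y,s)=\varphi(y)-s$ and $X=Y\times\mathbb R$; here $K=1$. In both cases, the Lipschitz constant of $g$ bounds all its $\epsilon$-subgradients.

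**Corollary 4.1.** *Assume (4.1).*

(a) *Under C1, $\operatorname{dist}[x^k,S]\to0$ and $cx^k\to f^*$, whether or not $S$ is bounded or an optimal solution exists.*

(b) *If $X$ has finite diameter $D>0$ and $t_k=\tau/\sqrt k$ with $\tau>0$, then for every $N\ge1$,*

$$\operatorname{err}(x^{N+1})\le84\Bigl(\frac{2D^2/\tau+6n\kappa^2\tau}{\sqrt N}+nD\exp\Bigl(-\frac N{4\kappa^2}\Bigr)\Bigr).$$

**Proof.** Part (a) follows from Theorem 2.6.

For (b), put $\rho=\sqrt{1-\kappa^{-2}}$. Lemma 2.1 and Chebyshev's sum inequality give

$$d_{k+1}\le D\rho^k+\frac1k\Bigl(\sum_{l=1}^k\rho^{k-l}\Bigr)\Bigl(\sum_{l=1}^kt_l\Bigr)\le D\exp\Bigl(-\frac k{2\kappa^2}\Bigr)+\frac{4\kappa^2\tau}{\sqrt k}.$$

Apply Theorem 2.5 to the iterations $\lceil N/2\rceil,\dots,N$, with $\delta_k=d_k$, $R=D$ and $z$ an optimal solution. Their step sizes sum to at least $\tau\sqrt N/2$, and (2.4) bounds $\Gamma_n$ by $n\max_{k\ge N/2}d_{k+1}$. □

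Thus, in the compact setting of [4] and in fixed dimension, steps of order $k^{-1/2}$ give an error $O(N^{-1/2})$. No averaging is needed, and only the newest cut has to be kept. The lower bounds of Section 3 concern the basic algorithm; we do not claim that they are attained by this particular rule for generating cuts.

## References

[1] J.Y. Bello Cruz and A.N. Iusem, Convergence of direct methods for paramonotone variational inequalities, *Comput. Optim. Appl.* **46** (2010) 247–263.

[2] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980 (2026).

[3] T. Cesari and R. Colomboni, Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes, arXiv:2612.11644 (2026).

[4] M. Fukushima, On the convergence of a class of outer approximation algorithms for convex programs, *J. Comput. Appl. Math.* **10** (1984) 147–156.

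[5] M. Fukushima, A relaxed projection method for variational inequalities, *Math. Programming* **35** (1986) 58–70.

[6] A. Gibali, S. Reich and R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, *Optimization* **66** (2017) 417–437.

[7] N.J.A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, in: *Proc. 32nd Conference on Learning Theory* (2019) 1579–1613.

[8] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49** (1952) 263–265.

[9] J.E. Kelley, Jr., The cutting-plane method for solving convex programs, *J. SIAM* **8** (1960) 703–712.

[10] A. Nedić, Random algorithms for convex minimization problems, *Math. Programming* **129** (2011) 225–253.

[11] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, in: *Proc. 30th International Conference on Machine Learning* (2013) 71–79.

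[12] M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134 (2023).
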